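# Sharper Lower Bounds and Precedence Rules for Stochastic Single-Machine Tardiness Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutjahr, Hellmayr and Pflug supported stochastic branch-and-bound with two theorems, one on lower bounds by inner sampling and one on scheduling safe jobs first. Both are strengthened here. For any finite stochastic minimization problem with integrable costs, we compute from the same $n\ge2$ samples a lower bound that is never worse than the inner sampling bound. It asymptotically removes a fixed fraction of the gap if the variances are finite and the cost differences of three optimal solutions have a nonsingular covariance matrix. A distribution-free improvement of inner sampling exists if and only if there are at least three solutions and at least two samples. For expected total weighted tardiness with independent processing times, we determine exactly when job 1 may be assumed to precede job 2, whatever the other jobs are, provided that the processing time of job 2 is bounded or that job 1 is not due later than job 2. We also correct a statement on equal consecutive inner sampling bounds.

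**Keywords.** Stochastic scheduling, weighted tardiness, branch-and-bound, sample average approximation, precedence rules.

## 1 Introduction

Consider $k$ jobs waiting for one machine. Job $i$ has a due date $d_i\ge0$, a weight $\gamma_i>0$ and a random processing time $P_i\ge0$ with mean $0<\mu_i<\infty$. The $P_i$ are independent. In the *stochastic single-machine total tardiness problem* (SSMTTP), a permutation $x$ is fixed in advance so as to minimize

$$F(x)=\mathbf E\sum_{j=1}^k\gamma_{x(j)}\,[P_{x(1)}+\dots+P_{x(j)}-d_{x(j)}]^+ .$$

Gutjahr, Hellmayr and Pflug [9] treated this problem by the stochastic branch-and-bound method of [13]. Their Theorem 4.1 concerns the expected minimum $G_n$ of an average of $n$ sampled cost functions. It says that $G_n$ increases to the optimal value and that no other weighting of the samples does better (see also [12, 14]). Their Theorem 5.1 places job 1 before job 2 if job 1 is no longer on average, more concentrated, due no later and at least as heavily weighted.

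Several methods address the gap left by $G_n$. Antithetic and Latin hypercube sampling [8] change the distribution of the sample. Jackknife estimators [15] reduce the bias without guaranteeing its sign. For costs convex in the data, the smoothed estimator of Dentcheva and Lin [6] exceeds the sample minimum, but it can overshoot the optimal value. We keep the sample and the guarantee, and assume only integrability (Theorem 3.1). We also determine when such an improvement is possible (Theorem 3.2). Adding a term of known expected sign inside the minimum is an idea familiar from information relaxations [4]; the contribution lies in the choice of this term. Admissibility of the sample average *solution* is a different question, studied in [3].

Precedence rules for deterministic tardiness go back to Emmons [7] and were strengthened in [10, 17, 18]. For interchange arguments with stochastically ordered processing times see [1, 5], and for exponential times see [16]. These rules are sufficient conditions. Bansal et al. [2] characterized precedence for deterministic jobs with costs $w_jC_j^\beta$, $\beta\ge1$. From their work we take the device of comparing a sequence with a weighted combination of rearrangements.

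We give necessary and sufficient conditions for the SSMTTP in two cases: bounded $P_2$ with arbitrary due dates (Theorem 4.1), and $d_1\le d_2$ with arbitrary distributions (Theorem 4.2). The first case contains the whole setting of Theorem 5.1 in [9]. In both cases no rule that inspects only the two jobs can be stronger.

Section 2 recalls inner sampling and corrects one assertion about it. Section 3 develops the new bounds, section 4 the precedence rules, and section 5 gives examples.

## 2 Stochastic Branch-and-Bound and Inner Sampling

Let $\mathcal Y$ be the set of solutions at a node of the search tree, and let $m=|\mathcal Y|<\infty$. In this section and the next, $f(x,\omega)$ is any integrable cost function. Write $Y=(f(x,\omega))_{x\in\mathcal Y}\in\mathbb R^m$, $F(x)=\mathbf EY(x)$ and $F^*=\min_xF(x)$. Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with average $\bar Y$. The *inner sampling bound* is

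$$G_n=\mathbf E\min_x\bar Y(x).$$

By [9, Theorem 4.1 (i), (ii)], $G_n\le G_{n+1}\le F^*$ and $G_n\to F^*$.

Part (iii) of that theorem asserts that $G_n=G_{n+1}$ implies $G_n=F^*$. This is incorrect. If $Y=(0,1)$ or $(0,-1)$ with equal probabilities, then $G_2=G_3=-1/4$, whereas $F^*=0$. (The proof in [9] integrates a sample-dependent minimizer as if it were fixed.) The following statement can take its place.

**Proposition 2.1.** *If $G_n=G_{n+1}=G_{n+2}$, then $G_1=G_{n+2}$. If in addition $m\le n+2$, then $G_1=F^*$.*

**Proof.** For a list $\mathcal W$ of points in the support of $Y$, let $M(\mathcal W)$ be the set of minimizers of their sum. For $r+1$ vectors, consider the minimum of their average less the mean of the minima of the $r+1$ leave-one-out averages. This function is continuous and nonnegative, with expectation $G_{r+1}-G_r$. For $r=n,n+1$ it therefore vanishes on the support. Hence

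$$M(\mathcal W)\subseteq M(\mathcal W\setminus y)\qquad\text{for }y\in\mathcal W,\ |\mathcal W|\in\{n+1,n+2\}.$$

Let $|\mathcal W|=n+1$ and $y\in\mathcal W$. The sums of $\mathcal W$ and of $\mathcal W\setminus y$ are both constant on $M(\mathcal W)$, so $y$ is constant there. If another entry of $\mathcal W$ is replaced, the old and new lists have a common minimizer, since both are sublists of one list of length $n+2$. Thus the constant does not change. Replacing all other entries by $y$, one at a time, shows that it equals $\min_x y(x)$.

So any $n+1$ support points have a common minimizer, and $G_1=G_{n+1}=G_{n+2}$. By continuity again, $G_1=G_{n+2}$ implies that any $n+2$ support points have a common minimizer. If no $x$ minimized all support points, we could choose for each $x$ a point that it does not minimize. This is impossible for $m\le n+2$. □

The restriction on $m$ is needed. For $Y$ uniform on the unit vectors, $G_1=\dots=G_{m-1}=0<F^*$.

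## 3 Lower Bounds Beyond Inner Sampling

Let $m\ge2$. For $u\in\mathbb R^m$ and $x,z\in\mathcal Y$, put $\xi^x_u(z)=\sqrt{[u(x)-u(z)]^+}$. With $Z$ uniform on $\mathcal Y\setminus\{x\}$, define

$$K_x(u,v)=4\operatorname{Cov}_Z\big(\xi^x_u(Z),\,\xi^x_v(Z)\big).$$

This quantity is negative when $x$ loses under both $u$ and $v$, but to different competitors. For $m=1$, set $K_x=0$.

Let $n\ge2$ and $\ell=\lfloor n/2\rfloor$. Put $R=Y_n/n$ for odd $n$, and $R=0$ for even $n$. Split the sample into the halves

$$U=\frac2n\sum_{i=1}^{\ell}Y_i+R,\qquad V=\frac2n\sum_{i=\ell+1}^{2\ell}Y_i+R,$$

so that $\bar Y=(U+V)/2$. The new statistic and the new bound are

$$T_n=\min_x\big[\bar Y(x)-K_x(U,V)\big],\qquad H_n=\mathbf E\,T_n. \tag{1}$$

We call $(u,v)$ a *compromise pair* if no minimizer of $u+v$ minimizes $u$ or $v$. Such pairs form an open set.

**Lemma 3.1.** *Let $m\ge2$, $\bar y=(u+v)/2$, $s_x=\bar y(x)-\min\bar y$ and $w=\sqrt{\xi^x_u\xi^x_v}$. Then $0\le w\le\sqrt{s_x}$ and*

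$$s_x-K_x(u,v)\ \ge\ 4\,\mathbf E_Z\big[w(\sqrt{s_x}-w)\big]\ \ge\ 0. \tag{2}$$

*Moreover, $s_x>K_x(u,v)$ for all $x$ if and only if $(u,v)$ is a compromise pair.*

**Proof.** We omit the index $x$. If $w(z)>0$, then $w(z)^2$ is the geometric mean of $u(x)-u(z)$ and $v(x)-v(z)$. Hence

$$w(z)^2\le\bar y(x)-\bar y(z)\le s. \tag{3}$$

By the Cauchy–Schwarz inequality, $(\mathbf Ew)^2\le\mathbf E\xi_u\,\mathbf E\xi_v$. Therefore

$$K\le4\big(\mathbf Ew^2-(\mathbf Ew)^2\big)=4\,\mathbf Ew\,(\sqrt s-\mathbf Ew)-4\,\mathbf E[w(\sqrt s-w)]\le s-4\,\mathbf E[w(\sqrt s-w)],$$

which is (2).

If $s=0$, then $w=0$ and $K=-4\,\mathbf E\xi_u\,\mathbf E\xi_v$. In this case $K=s$ holds exactly when $x$ minimizes $u$ or $v$.

If $K=s>0$, all the estimates above are tight. Then $\xi_u$ and $\xi_v$ are proportional, and $w(z)=\sqrt s$ for some $z$. Equality in (3) gives $\xi_u(z)=\xi_v(z)=\sqrt s$, so $\xi_u=\xi_v=w\le\sqrt s$. Thus $z$ minimizes both $u$ and $v$, and $(u,v)$ is not a compromise pair. The two cases together prove the last assertion. □

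**Theorem 3.1.** *Let $n\ge2$, and let $Y$ be integrable.*

*(i) $T_n\ge\min_x\bar Y(x)$ for every sample, and $G_n\le H_n\le F^*$. In particular, $H_n\to F^*$.*

*(ii) $H_n>G_n$ if and only if $(U,V)$ is a compromise pair with positive probability.*

*(iii) Suppose that $Y$ has finite second moments, and that there are optimal solutions $x_1,x_2,x_3$ for which $Y(x_2)-Y(x_1)$ and $Y(x_3)-Y(x_1)$ have a nonsingular covariance matrix. Then*

$$\limsup_{n\to\infty}\frac{F^*-H_n}{F^*-G_n}<1.$$

**Proof.** The case $m=1$ is trivial, so let $m\ge2$.

(i), (ii) We have $T_n-\min\bar Y=\min_x[s_x-K_x(U,V)]$. By Lemma 3.1 this is nonnegative, and it is positive exactly for compromise pairs.

It remains to show $H_n\le F^*$. Since $|K_x(u,v)|$ is bounded by a constant times $\|u\|+\|v\|$, all terms are integrable. Given $R$, the vectors $U$ and $V$ are independent and identically distributed. Put $g(z)=\mathbf E[\xi^x_U(z)\mid R]$. Bilinearity of the covariance gives

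$$\mathbf E[K_x(U,V)\mid R]=4\operatorname{Var}_Z\,g(Z)\ge0 .$$

Consequently $H_n\le\mathbf E[\bar Y(x)-K_x(U,V)]\le F(x)$ for every $x$.

(iii) Since $F^*-G_n\le\mathbf E\max_x|\bar Y(x)-F(x)|=O(n^{-1/2})$, it suffices to prove $\liminf\sqrt n\,(H_n-G_n)>0$.

Let $\mathcal Y^*$ be the set of optimal solutions. Let $\hat u_n,\hat v_n$ be the restrictions of $\sqrt n(U-F^*)$ and $\sqrt n(V-F^*)$ to $\mathcal Y^*$. They converge jointly in distribution to two independent centered Gaussian vectors. The common support $\mathcal L$ of these vectors is the range of the covariance matrix of $Y$ restricted to $\mathcal Y^*$.

We first find a compromise pair in $\mathcal L\times\mathcal L$. Choose $g\in\mathcal L$ such that $g(x)=g(z)$ only if these two coordinates agree throughout $\mathcal L$. Let $\hat x$ minimize $g$. By hypothesis, the functionals $y\mapsto y(z)-y(\hat x)$, $z\in\mathcal Y^*$, span a space of dimension at least two on $\mathcal L$. So there are $z,z'$ and $h\in\mathcal L$ with $h(z)<h(\hat x)<h(z')$. For large $\tau$, the pair $(g+\tau h,\,g-\tau h)$ is a compromise pair. Take a closed ball $\mathcal B$ of compromise pairs centered at it.

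Let $E_n$ be the event that $(\hat u_n,\hat v_n)\in\mathcal B$ and that all coordinates of $U$ and $V$ are within $n^{-1/4}$ of those of $F$. By the central limit theorem and Chebyshev's inequality, $\liminf\mathbb P(E_n)>0$. We work on $E_n$, with $n$ so large that in $U$ and in $V$ every coordinate outside $\mathcal Y^*$ exceeds every coordinate inside.

For $x\in\mathcal Y^*$, both $\xi^x_U$ and $\xi^x_V$ vanish outside $\mathcal Y^*$. By homogeneity, $\sqrt n(s_x-K_x)$ is a continuous function of $(\hat u_n,\hat v_n)$ that does not depend on $n$. It is positive on $\mathcal B$ by Lemma 3.1, applied to vectors extended by large entries. Hence it is at least some $\delta>0$. The sum of a compromise pair is not constant, so after decreasing $\delta$ we may also assume that some $z\in\mathcal Y^*$ satisfies $\bar Y(z)-\min\bar Y\ge\delta/\sqrt n$.

For $x\notin\mathcal Y^*$, use this $z$. Both $s_x$ and $w(z)^2$ tend to $F(x)-F^*>0$, uniformly on $E_n$, so eventually $w(z)\ge\sqrt{s_x}/3$. Then (2) and (3) yield

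$$s_x-K_x\ge\frac4{m-1}\cdot\frac{w(z)}{\sqrt{s_x}+w(z)}\,\big(s_x-w(z)^2\big)\ge\frac{\delta}{(m-1)\sqrt n}.$$

Thus $H_n-G_n\ge\delta\,\mathbb P(E_n)/((m-1)\sqrt n)$ for large $n$. □

For $m=2$ there are no compromise pairs. The next theorem shows that no other construction succeeds there either. For given $m$ and $n$, call $G_n$ *improvable* if some real function $S$ of $n$ cost vectors satisfies

$$G_n\le\mathbf E\,S(Y_1,\dots,Y_n)\le F^* \tag{4}$$

for every finitely supported distribution of $Y$, with the first inequality strict for at least one of them.

**Theorem 3.2.** *$G_n$ is improvable if and only if $m\ge3$ and $n\ge2$.*

**Proof.** Let $m\ge3$ and $n\ge2$. Take $Y$ uniform on the zero vector and the two vectors

$$u=(0,1,\tfrac14,1,\dots,1),\qquad v=(1,0,\tfrac14,1,\dots,1).$$

With positive probability, $(U,V)$ is a positive multiple of the compromise pair $(u,v)$. So $S=T_n$ is an improvement.

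If $m=1$, then $G_n=F^*$. If $n=1$, applying (4) to point masses gives $S(y)=\min y$.

Now let $m=2$, and let $S$ satisfy (4). Fix points $y_1,\dots,y_r$ and put $\Delta_i=y_i(1)-y_i(2)$. By adding points, we may assume that both signs occur among the $\Delta_i$. If $y_i$ has probability $p_i$, then

$$q(p)=\mathbf ES-G_n=\sum_{|\nu|=n}a_\nu p^\nu$$

is a homogeneous polynomial with $0\le q\le F^*-G_n$. Suppose that $a_\nu\ne0$ for some $\nu$. Exchanging the two solutions if necessary, assume $\Delta\cdot\nu\ge0$.

Choose $\lambda\in\mathbb R^r$ generic and close to $\Delta$. Then the numbers $\lambda\cdot\nu'$, $|\nu'|=n$, are distinct; $\Delta\cdot\nu'<0$ implies $\lambda\cdot\nu'<\lambda\cdot\nu$; and the largest $\lambda_i$ belongs to a point with $\Delta_i>0$. Put $p_i=\tau^{\lambda_i}/N$, where $N$ normalizes the sum, and let $\tau\to\infty$.

Solution 2 is eventually optimal, and then $F^*-G_n=\mathbf E[\bar Y(2)-\bar Y(1)]^+$. This involves only monomials $p^{\nu'}$ with $\Delta\cdot\nu'<0$. Hence $N^n(F^*-G_n)=o(\tau^{\lambda\cdot\nu})$. But $N^n|q|$ is asymptotic to a positive multiple of $\tau^\kappa$ with $\kappa\ge\lambda\cdot\nu$, a contradiction. Therefore $q=0$. □

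The bound $H_n$ is exact on singletons, and averages of independent copies of $T_n$ converge to it almost surely. It thus meets the requirements on lower bounds in [9, section 2]. Once the averages are known, (1) costs $O(m^2)$ operations instead of $O(m)$. To save time, $Z$ may be restricted to a fixed nonempty set of neighbors of $x$; the proof of Theorem 3.1 (i) is unchanged.

## 4 Which Job Comes First

We return to the SSMTTP.

**Definition 4.1.** Job 1 *dominates* job 2 if every instance containing these two jobs has an optimal sequence in which job 1 precedes job 2.

For real $t$, define the stop-loss transforms

$$\pi_0(t)=[-t]^+,\qquad\pi_i(t)=\mathbf E[P_i-t]^+\quad(i=1,2),\qquad\pi_{12}(t)=\mathbf E[P_1+P_2-t]^+ .$$

Convexity of the positive part gives two facts:

- (A) $\pi_{12}+\pi_0\ge\pi_1+\pi_2$.
- (B) If $X\le X'$ are integrable, then $\mathbf E[X'-t]^+-\mathbf E[X-t]^+$ is nonincreasing in $t$.

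A sequence with job 2 before job 1 has the form $x=A\,2\,B\,1\,C$, with possibly empty blocks $A,B,C$. We compare it with

$$x^0=A\,B\,1\,2\,C,\qquad x^1=A\,1\,B\,2\,C,\qquad x^2=A\,1\,2\,B\,C .$$

Suppose that $A$ takes time $a$, and that $A$ and $B$ together take time $b$. The expected costs of jobs 1 and 2 in $x,x^0,x^1,x^2$ are then, respectively,

$$\begin{aligned}
c(a,b)&=\gamma_1\pi_{12}(d_1-b)+\gamma_2\pi_2(d_2-a),\\
c_0(a,b)&=\gamma_1\pi_1(d_1-b)+\gamma_2\pi_{12}(d_2-b),\\
c_1(a,b)&=\gamma_1\pi_1(d_1-a)+\gamma_2\pi_{12}(d_2-b),\\
c_2(a,b)&=\gamma_1\pi_1(d_1-a)+\gamma_2\pi_{12}(d_2-a).
\end{aligned}$$

Note that $c_1\le c_0$ for $a\le b$.

**Definition 4.2.** A *certificate* for the pair $(1,2)$ is a probability vector $(\theta_0,\theta_1,\theta_2)$ such that

$$\theta_1\pi_1(t)+\theta_2\pi_{12}(t)\le\pi_2(t)\qquad\text{for all }t\ge0, \tag{5}$$

$$\theta_0c_0+\theta_1c_1+\theta_2c_2\le c\qquad\text{for all }0\le a\le b. \tag{6}$$

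For $t<0$, each of the four transforms equals its value at $0$ plus $|t|$. So (5) implies

$$\theta_0\pi_0+\theta_1\pi_1+\theta_2\pi_{12}\le\pi_2\quad\text{on }\mathbb R. \tag{7}$$

**Lemma 4.1.** *A certificate satisfies $\sum_r\theta_rF(x^r)\le F(x)$. Hence job 1 dominates job 2.*

**Proof.** The jobs in $A$ and $C$ have the same completion times in all four sequences. For a job $j$ in $B$, let $Q$ be the total time of $A$ and of the jobs of $B$ up to and including $j$. Given $Q$, the expected tardiness of $j$ in $x,x^0,x^1,x^2$ is the value of $\pi_2,\pi_0,\pi_1,\pi_{12}$, respectively, at $d_j-Q$. So (7) applies to $j$. For jobs 1 and 2, condition on the lengths of $A$ and $B$ and apply (6). □

Rearranging one pair may disturb another, so the joint use of such relations needs an argument.

**Lemma 4.2.** *Let $\mathcal R$ be an acyclic set of ordered pairs of jobs, each having a certificate. Then some optimal sequence respects all pairs in $\mathcal R$.*

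**Proof.** Choose $\rho_j>0$ with $\rho_i>\rho_j$ for $(i,j)\in\mathcal R$. Among the optimal sequences, let $x$ minimize $\Lambda=\sum_j\rho_j\gamma_j\mathbf EC_j$, where $C_j$ is the completion time of job $j$. Suppose that $x$ violates a pair, say $(1,2)$, with certificate $\theta$.

Put $\alpha=\theta_1+\theta_2$ and $\beta=\theta_0+\theta_1$. Letting $b\to\infty$ in (6) gives $\alpha\gamma_1\ge\beta\gamma_2$. Taking $a=b\ge\max(d_1,d_2)$ gives $\gamma_1\mu_2\ge\gamma_2\mu_1$. By (5) at $t=0$, the jobs in $B$ contribute a nonnegative amount to $\Lambda(x)-\sum_r\theta_r\Lambda(x^r)$. If $B$ has expected length $L$, jobs 1 and 2 contribute

$$\rho_1\gamma_1(\mu_2+\alpha L)-\rho_2\gamma_2(\mu_1+\beta L)>0 .$$

So some $x^r$ with $\theta_r>0$ has smaller $\Lambda$ than $x$. By Lemma 4.1, every such $x^r$ is optimal, a contradiction. □

The proof also shows that cycles can occur only among jobs with equal ratios $\gamma_j/\mu_j$.

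We now turn to necessity. Let $\theta^*$ be the largest $\theta\in[0,1]$ such that $\theta\pi_1\le\pi_2$ on $[0,\infty)$.

**Theorem 4.1.** *Let $P_2$ be bounded, and let the due dates and weights be arbitrary. Then job 1 dominates job 2 if and only if*

$$(1-\theta^*)\,c_0(a,b)+\theta^*c_1(a,b)\le c(a,b)\qquad\text{for all }0\le a\le b. \tag{8}$$

*If (8) holds, the pair has a certificate. If it fails, there is a four-job instance in which every optimal sequence has job 2 before job 1.*

**Proof.** If (8) holds, then $(1-\theta^*,\theta^*,0)$ is a certificate.

Suppose that (8) fails at $(a,b)$. By continuity we may assume $0<a<b$. Since $c_1\le c_0$, we have $c<c_0$. Let $\bar p=\operatorname{ess\,sup}P_2$, so that $\pi_2(\bar p)=0<\pi_{12}(\bar p)$. We claim that there are $t\in[0,\bar p]$ and $W>0$ with

$$c+W\pi_2(t)<c_0,\qquad\text{and, if }\pi_1(\bar p)=0,\qquad c+W\pi_2(t)<c_1+W\pi_1(t). \tag{9}$$

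If $\pi_1(\bar p)>0$ or $\theta^*=1$, take $t=0$ and $W$ small. Otherwise choose $t\in[0,\bar p)$ with $\pi_1(t)>0$ and with $\vartheta=\pi_2(t)/\pi_1(t)$ so close to $\theta^*$ that $c<(1-\vartheta)c_0+\vartheta c_1$. For $W_0=(c_0-c_1)/\pi_1(t)\ge0$ we obtain

$$c+W_0\pi_2(t)=c+\vartheta(c_0-c_1)<c_0=c_1+W_0\pi_1(t).$$

Any $W$ slightly larger than $W_0$ then satisfies (9).

Add two jobs. Job 3 has length $a$ and due date $a$. Job 4 has due date $b+\bar p$ and weight $W/\varepsilon$. Its length is $b-a+\bar p-t$ with probability $\varepsilon$, and $b-a$ otherwise.

Suppose that job 3 comes first, so that it costs nothing. Let $D\in\{0,P_1,P_2,P_1+P_2\}$ be the time spent between jobs 3 and 4. Then job 4 costs

$$W\,\mathbf E[D-t]^++W(\varepsilon^{-1}-1)\,\mathbf E[D-\bar p]^+ .$$

The costs of jobs 1 and 2 differ from $c,c_0,c_1,c_2$ by $O(\varepsilon)$. As $\varepsilon\to0$, the total costs therefore have the following limits.

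| Sequence | Limit |
|---|---|
| $3,2,4,1$ | $c+W\pi_2(t)$ |
| $3,4,1,2$ | $c_0$ |
| $3,1,4,2$ | $c_1+W\pi_1(t)$ if $\pi_1(\bar p)=0$, otherwise $\infty$ |
| $3,1,2,4$ | $\infty$ |

By (9), we can fix $\varepsilon$ so that the first sequence is strictly better than the other three. These three are all the sequences that start with job 3 and have job 1 before job 2. Finally, job 3 has positive expected tardiness in any position but the first. A sufficiently large $\gamma_3$ thus forces it to the front of every optimal sequence. □

If $d_1\le d_2$, boundedness can be dropped, and the criterion no longer involves the due dates.

**Theorem 4.2.** *Let $d_1\le d_2$. Then job 1 dominates job 2 if and only if*

$$\min(\gamma_1,\gamma_2)\,\pi_1(t)+[\gamma_2-\gamma_1]^+\,\pi_{12}(t)\le\max(\gamma_1,\gamma_2)\,\pi_2(t)\qquad\text{for all }t\ge0. \tag{10}$$

*If (10) holds, the pair has a certificate. If it fails, then for any $d_1,d_2$ there is a three-job instance, with a deterministic third job, in which every optimal sequence has job 2 before job 1.*

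**Proof.** *Sufficiency.* Put

$$(\theta_0,\theta_1,\theta_2)=\frac{\big([\gamma_1-\gamma_2]^+,\ \min(\gamma_1,\gamma_2),\ [\gamma_2-\gamma_1]^+\big)}{\max(\gamma_1,\gamma_2)} .$$

Then (10) is (5). To prove (6), let $\Gamma=c-\sum_r\theta_rc_r$. Job 2 finishes no earlier in $x^r$ than in $x$, so $\Gamma$ is nondecreasing in $d_2$ by (B). We may therefore assume $d_1=d_2=d$.

(a) If $\gamma_1<\gamma_2$, the terms involving $b$ cancel, and

$$\Gamma=\gamma_2\,(\pi_2-\theta_1\pi_1-\theta_2\pi_{12})(d-a),$$

which is nonnegative by (7).

(b) If $\gamma_1\ge\gamma_2$, then

$$\Gamma=\gamma_2\,(\pi_2-\pi_1)(d-a)+(\gamma_1-\gamma_2)\,(\pi_{12}-\pi_1)(d-b).$$

By (B) and (A),

$$(\pi_{12}-\pi_1)(d-b)\ge(\pi_{12}-\pi_1)(d-a)\ge(\pi_2-\pi_0)(d-a).$$

Hence $\Gamma\ge\gamma_1(\pi_2-\theta_1\pi_1-\theta_0\pi_0)(d-a)$, which is nonnegative by (7).

*Necessity.* Let (10) fail at $t\ge0$. All transforms below are evaluated at this $t$. Add a job 3 with length $L$, due date $L+t$ and weight $WL$. As $L\to\infty$, the costs divided by $L$ have the following limits.

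| Sequence | $2,3,1$ | $3,1,2$ | $1,3,2$ | $1,2,3$ |
|---|---|---|---|---|
| Limit | $\gamma_1+W\pi_2$ | $\gamma_1+\gamma_2$ | $\gamma_2+W\pi_1$ | $W\pi_{12}$ |

The first limit is strictly the smallest if

$$W\pi_2<\gamma_2,\qquad W(\pi_2-\pi_1)<\gamma_2-\gamma_1,\qquad W(\pi_{12}-\pi_2)>\gamma_1. \tag{11}$$

It remains to find such a $W>0$.

(a) If $\gamma_1<\gamma_2$, failure of (10) means $\gamma_2(\pi_{12}-\pi_2)>\gamma_1(\pi_{12}-\pi_1)$. So $W_0=\gamma_1/(\pi_{12}-\pi_2)$ is positive and satisfies $W_0(\pi_{12}-\pi_1)<\gamma_2$. By (A) this gives $W_0\pi_2<\gamma_2$. Subtracting $\gamma_1=W_0(\pi_{12}-\pi_2)$ from it gives $W_0(\pi_2-\pi_1)<\gamma_2-\gamma_1$. Any $W$ slightly larger than $W_0$ satisfies (11).

(b) If $\gamma_1\ge\gamma_2$, failure means $\gamma_1\pi_2<\gamma_2\pi_1$. Choose $W$ with $W\pi_1>\gamma_1$ and $W\pi_2<\gamma_2$. The first two inequalities in (11) are immediate, and the third follows from (A). □

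**Corollary.** *Let $d_1\le d_2$.*

*(i) For equal weights, job 1 dominates job 2 if and only if $\pi_1\le\pi_2$, that is, $P_1$ is smaller than $P_2$ in the increasing convex order.*

*(ii) For bounded $P_2$, job 1 dominates job 2 if and only if $\theta^*\gamma_1\ge\gamma_2$.*

*(iii) For exponential $P_1$ and $P_2$, job 1 dominates job 2 if and only if $\mu_1\le\mu_2$ and $\gamma_1/\mu_1\ge\gamma_2/\mu_2$.*

**Proof.** Part (i) is (10) with equal weights. For (ii), note that if $\gamma_1<\gamma_2$, then (10) fails at $t=\bar p$; otherwise (10) says $\gamma_2/\gamma_1\le\theta^*$.

For (iii), we have $\pi_i(t)=\mu_ie^{-t/\mu_i}$ for $t\ge0$. By (A), condition (10) implies $\gamma_2\pi_1\le\gamma_1\pi_2$ on $[0,\infty)$. Taking $t=0$ and $t\to\infty$ yields the two inequalities. Conversely, assume them. The case $\gamma_1\ge\gamma_2$ is clear. Otherwise put $\lambda=\mu_1/\mu_2\le\gamma_1/\gamma_2$. Laplace transforms show that the law of $P_2$ is the mixture of the laws of $P_1$ and $P_1+P_2$ with weights $\lambda$ and $1-\lambda$. So $\pi_2=\lambda\pi_1+(1-\lambda)\pi_{12}$, and (10) follows from $\pi_1\le\pi_{12}$. □

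By [9, Lemma 5.2], the hypotheses of Theorem 5.1 in [9] imply $\pi_1\le\pi_2$, in addition to $\gamma_1\ge\gamma_2$ and $d_1\le d_2$. Then (10) holds. Since $c_1\le c_0$, the vector $(0,1,0)$ is also a certificate, and Lemma 4.1 returns the interchange inequality of [9].

## 5 Examples

### 5.1 The Effect of the Covariance Term

Let $Y$ be $u=(0,1,\frac14)$ or $v=(1,0,\frac14)$ with equal probabilities. Then $F^*=\frac14$ and $G_2=\frac18$. Moreover $G_n<F^*$ for every $n$, because all samples may coincide.

Here $K_1(u,v)=K_2(u,v)=0$ and $K_3(u,v)=-\frac14$. So $T_2=\frac12$ if the two samples differ, and $T_2=0$ otherwise. Hence $H_2=F^*$: two samples close a gap that inner sampling never closes. One also finds $H_3=\frac3{16}$, so $H_n$ need not be monotone in $n$.

For a scheduling example, take three jobs with unit weights, zero due dates and a common nondegenerate distribution of finite variance. All six sequences are optimal. The two adjacent interchanges in $(1,2,3)$ change the cost by $P_2-P_1$ and $P_3-P_2$, so Theorem 3.1 (iii) applies.

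### 5.2 A Longer Job That Is Due Later

Let $P_1=6$, and let $P_2$ be uniform on $[0,10]$. Job 1 is longer on average, so the rule of [9] cannot place it first. On $[0,6]$ we have $\pi_2(t)-\frac45\pi_1(t)=(t-2)^2/20$, whence $\theta^*=\frac45$. For $d_1\le d_2$, job 1 thus dominates job 2 exactly when $\gamma_1\ge\frac54\gamma_2$.

Now let $d_1=8$ and $d_2=0$. Condition (8) becomes

$$\gamma_2(6+b-a)\le\gamma_1\Big(3+b+\tfrac1{20}([2-b]^+)^2-\tfrac45[a-2]^+-\tfrac15[b-2]^+\Big).$$

The bracket is at least $\frac{16}5+\frac45(b-a)$, with equality at $a=b=0$. So job 1 dominates job 2 exactly when $\gamma_1\ge\frac{15}8\gamma_2$.

## 6 Conclusion

Inner sampling is optimal among weighted averages, but with at least three solutions and two samples it is not optimal among all statistics that give valid lower bounds. Formula (1) improves it without additional samples. We do not claim that (1) is itself unimprovable, and we have not tested whether the gain pays for its cost in practice.

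The rule of scheduling safe jobs first has been replaced by exact criteria for bounded $P_2$ and for $d_1\le d_2$. For unbounded $P_2$ with $d_1>d_2$, a certificate is sufficient and (10) is necessary, but we have no exact criterion. Rules that also use information about other jobs, as in [10], may still yield further relations in a particular instance.
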